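\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\XI}{\boldsymbol{\Xi}}
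\newcommand{\THETA}{\boldsymbol{\Theta}}
\newcommand{\DELTA}{\boldsymbol{\Delta}}
\newcommand{\id}{\mathbf{Id}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}

\allowdisplaybreaks

\title{Decoupling of matrix martingales \\ in unitarily invariant norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Estimators that adapt to past data can be analyzed by comparing a matrix martingale with a sum of conditionally independent matrices. We determine the unitarily invariant norms in which this comparison holds with a dimension-free constant. It holds precisely when it holds for diagonal matrices, and the two constants are polynomially related. Thus the decoupling property passes from a symmetric sequence space to the associated ideal of operators. Earlier arguments rely on the UMD property and break down for norms close to the trace norm. Our proof rests on a decoupling inequality for the number of singular values above a threshold. We derive it from a deterministic rule that truncates matrices as they arrive and discards only few directions.
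\end{abstract}

\section{Introduction}
\label{sec:Introduction}

When an estimator adapts to the data it has already seen, its error is typically a martingale rather than a sum of independent terms. An example is the one-bit covariance estimator of Dirksen and Maly \cite{DM}, whose quantization thresholds are computed from earlier samples. To analyze it, they proved a Burkholder-Rosenthal inequality for matrix martingales in two steps: replace the martingale by a sum of conditionally independent matrices, and then apply an inequality for independent matrices. The second step can draw on a large literature. The first step, \emph{decoupling}, depends on the geometry of the norm in which the error is measured, and it is the subject of this paper.

Let $(\xi_k)_{k=1}^n$ take values in a separable Banach space $X$ and be adapted to a filtration $(\cF_k)_{k=0}^n$. Let $\mu_k$ be the conditional law of $\xi_k$ given $\cF_{k-1}$. On an enlarged probability space, draw $\theta_1,\ldots,\theta_n$ so that, given $\cG=\cF_n$, they are independent with laws $\mu_1,\ldots,\mu_n$. This is the \emph{decoupled tangent sequence} of $(\xi_k)$, see \cite{KW}. Denote by $C_q(X)$ the best constant such that
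\begin{equation}
\label{eq:decoupling}
\Big(\E\Big\|\sum_{k=1}^n\xi_k\Big\|_X^q\Big)^{1/q}\le C_q(X)\Big(\E\Big\|\sum_{k=1}^n\theta_k\Big\|_X^q\Big)^{1/q}
\end{equation}
for all $n$ and all $q$-integrable adapted sequences, and put $D(X)=C_1(X)$. The space $X$ has the \emph{decoupling property} if $D(X)<\infty$. By \cite[Theorem 4.1]{CV11}, this property does not depend on the exponent, and $C_q(X)\lesssim_q D(X)$. The decoupling step of \cite{DM} reads as follows.

\begin{theorem}[{\cite[Section 5.4]{DM}}]
\label{thm:old}
Let $X$ be $\R^{p\times p}$ with the operator norm. If $q\ge\log p\ge2$, then $C_q(X)\lesssim q$.
\end{theorem}

This is proved by bounding $C_q(X)$ in terms of the UMD constant of a Schatten class. As noted in \cite[Section 4.2]{DM}, the method covers the Schatten $r$-norms with $r>1$. A recent theorem of Huang and Sukochev \cite{HS} widens its scope considerably: the UMD property passes from a symmetric space to its noncommutative counterpart. However, the UMD property amounts to \eqref{eq:decoupling} \emph{together with its reverse} \cite{McC}, and an error bound needs only \eqref{eq:decoupling}. The difference is real, since $\ell^1$ has the decoupling property and is not UMD. For matrices, Cox and Veraar posed already the first case outside the UMD range, the trace norm, as an open problem \cite[Problem 16]{CV07}. In this work we settle the question for all unitarily invariant norms at once.

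\subsection{Notation}
\label{sec:Notation}

We put $[n]=\{1,\ldots,n\}$. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_r$ hides a constant that depends only on $r$. No hidden constant depends on $n$ or $p$. Products, powers, maxima and inequalities of vectors are entry-wise. The variables $\eps_1,\eps_2,\ldots$ are independent uniform signs, independent of everything else, and $\E_\eps$ is the expectation over them. We write $\E_k=\E(\cdot|\cF_k)$ and call $(T_k)$ \emph{predictable} if $T_k$ is $\cF_{k-1}$-measurable.

If $f_k$ is a random function determined by $\cF_{k-1}$, then $(f_k(\theta_k))$ is a decoupled tangent sequence of $(f_k(\xi_k))$. When working with both sequences, we adjoin $\theta_1,\ldots,\theta_k$ to $\cF_k$. In this \emph{joint filtration}, $\xi_k$ and $\theta_k$ are independent and identically distributed given $\cF_{k-1}$.

Matrices belong to $\mathbb C^{p\times p}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. Let $s(\A)=(s_1(\A),\ldots,s_p(\A))$ list the singular values in decreasing order. For $t\ge0$ and $0<r\le m$ we set
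$$N(\A,t)=\#\{i: s_i(\A)>t\},\qquad \Phi_{r,m}(\A)=\sum_{i=1}^p\min\{s_i(\A)^r,s_i(\A)^m\}.$$
The number $N(\A,t)$ is the least codimension of a subspace on which $\A$ has norm at most $t$. Hence, for finite or convergent sums,
\begin{equation}
\label{eq:Weyl}
N\Big(\sum_l\A_l,\sum_lt_l\Big)\le\sum_lN(\A_l,t_l).
\end{equation}
Integrating over the threshold gives
\begin{equation}
\label{eq:WeylPhi}
\Phi_{r,m}\Big(\sum_lc_l\A_l\Big)\le\sum_l\Phi_{r,m}(\A_l)\qquad\text{whenever }\sum_l|c_l|\le1.
\end{equation}
We will also use that, for $\Q\succeq\0$ and positive definite $\A$,
\begin{equation}
\label{eq:logdet}
\log\frac{\det(\A+\Q)}{\det\A}=\log\det(\id+\Q^{1/2}\A^{-1}\Q^{1/2})\quad\text{is decreasing in $\A$ and at most }\tr(\A^{-1}\Q).
\end{equation}
In particular, $\Q\mapsto\log\det(\id+\Q)$ is subadditive on positive semidefinite matrices.

\subsection{Organization}

Section~\ref{sec:MainResults} states the results and outlines their proofs. Section~\ref{sec:RelatedWork} discusses earlier work and the origin of the tools. Section~\ref{sec:Proofs} contains the proofs.

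\section{Main results}
\label{sec:MainResults}

We give two forms of decoupling for matrices. Theorem~\ref{thm:main} concerns norms and answers the question raised above. Theorem~\ref{thm:counting} concerns the distribution of the singular values, and it gives better constants for specific norms. Throughout this section, $(\XI_k)_{k=1}^n$ is an adapted sequence of matrices with decoupled tangent sequence $(\THETA_k)_{k=1}^n$, and
$$\M=\sum_{k=1}^n\XI_k,\qquad\tM=\sum_{k=1}^n\THETA_k.$$

\subsection{Unitarily invariant norms}

A norm $\|\cdot\|_E$ on $\R^p$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone: $|a|\le|b|$ implies $\|a\|_E\le\|b\|_E$. Let $S_E$ be the space of matrices with the norm $\|\A\|_{S_E}=\|s(\A)\|_E$. By von Neumann's theorem, every unitarily invariant norm has this form. Our main result says that decoupling can be tested on diagonal matrices.

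\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for every $p$ and every symmetric norm $\|\cdot\|_E$ on $\R^p$,
$$D(E)\le D(S_E)\le C\,D(E)^{21}.$$
\end{theorem}

The same bounds hold for real matrices, which form a subspace of $S_E$ containing $E$. Letting $p\to\infty$ gives the following statement about ideals of compact operators on $\ell^2$.

\begin{corollary}
\label{cor:ideals}
Let $E$ be a symmetric Banach sequence space in which the finitely supported sequences are dense. Then the ideal $S_E$ has the decoupling property if and only if $E$ has it.
\end{corollary}

For each such norm, the two-step method of \cite{DM} therefore works with no loss in the dimension. Any upper bound on the expected norm of a sum of independent matrices can be evaluated at the conditional laws $\mu_1,\ldots,\mu_n$ and becomes a bound for martingales. The special case $E=\ell^1$ answers \cite[Problem 16]{CV07}.

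\begin{remark}
Two comments on the scope of Theorem~\ref{thm:main} are in order.
\begin{enumerate}
\item Not every weakening of the UMD property passes from vectors to matrices. The analytic UMD property holds in $\ell^1$ and fails in the trace class \cite{HP}.
\item We have not optimized the exponent $21$, and we do not know whether $D(S_E)\lesssim D(E)$. In particular, Theorem~\ref{thm:main} does not improve Theorem~\ref{thm:old} for the operator norm, where $D(E)$ grows with $p$.
\end{enumerate}
\end{remark}

\subsection{The distribution of the singular values}

Our second result bounds the number of large singular values of $\M$. It needs no integrability assumption.

\begin{theorem}
\label{thm:counting}
Let $0<r\le1$ and $m\ge2$. For every $\lambda>0$,
\begin{equation}
\label{eq:counting}
\E N(\M,201m\lambda)\lesssim_r\E\sum_{i=1}^p\min\Big\{\Big(\frac{s_i(\tM)}{\lambda}\Big)^r,\Big(\frac{s_i(\tM)}{\lambda}\Big)^m\Big\}.
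\end{equation}
\end{theorem}

For small $r$ and large $m$, the right-hand side is a smoothed count of the singular values of $\tM$ above $\lambda$. The essential point is that $r$ may be smaller than one, so a very large singular value of $\tM$ contributes much less than its size. Integrating \eqref{eq:counting} gives bounds for the Schatten (quasi-)norms $\|\cdot\|_{S^u}$ and for the Ky Fan norms $\|\A\|_{(j)}=\sum_{i\le j}s_i(\A)$.

\begin{corollary}
\label{cor:examples}
For every $0<u<\infty$,
$$(\E\|\M\|_{S^u}^u)^{1/u}\le K_u(\E\|\tM\|_{S^u}^u)^{1/u},$$
where $K_u$ depends only on $u$, and $K_u\lesssim u$ for $u\ge1$. Moreover, for $j\in[p]$ and $m=2+\log(p/j)$,
$$\E\|\M\|_{(j)}\lesssim m\,(\E\|\tM\|_{(j)}^m)^{1/m}.$$
\end{corollary}

We now outline the proofs, which have to overcome two obstacles. The first concerns Theorem~\ref{thm:counting}. If $\tM$ has few large singular values, then one can discard a few directions so that the remaining part of $(\THETA_k)$ has a bounded square function. These directions depend on the whole sequence, so discarding them from $(\XI_k)$ destroys the martingale property. The next theorem shows that they can be chosen without looking ahead. It is deterministic and may be useful elsewhere.

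\begin{theorem}
\label{thm:truncation}
For every $\lambda>0$ there is a Borel rule that assigns to each finite sequence $\X_1,\ldots,\X_k$ of Hermitian matrices a Hermitian matrix $\widehat\X_k$ and an orthogonal projection $\bP_k$ with the following properties. For any Hermitian $\X_1,\ldots,\X_n$, with $\bP_0=\id$ and $\bS=\sum_k\eps_k\X_k$,
\begin{enumerate}
\item[(i)] $\bP_k\preceq\bP_{k-1}$, $\ \bP_k(\X_k-\widehat\X_k)\bP_k=\0$, and $\widehat\X_k$ is an odd function of $\X_k$;
\item[(ii)] $\sum_{k=1}^n\widehat\X_k^2\preceq36\lambda^2\,\id$;
\item[(iii)] for every $0<r\le1$,
$$\rank(\id-\bP_n)\lesssim_r\E\sum_{i:\,s_i(\bS)>\lambda}\Big(\frac{s_i(\bS)}{\lambda}\Big)^r.$$
\end{enumerate}
\end{theorem}

The second obstacle is that a general norm is not a sum over the singular values. The indices $j$ that dominate $\|s(\M)\|_E$ vary with the sample point, so an inequality between expected counts does not suffice. We therefore apply the counting inequality between stopping times, separately for each $j$. This dominates every $s_j(\M)$ by a scalar increasing process. We then show that the decoupling property of $E$ allows these $p$ scalar relations to be combined inside the norm of $E$.

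\section{Related work}
\label{sec:RelatedWork}

\subsection{Decoupling in Banach spaces}

Decoupled tangent sequences were introduced by Kwapie\'n and Woyczy\'nski, see \cite{KW}. McConnell \cite{McC} and, independently, Hitczenko showed that two-sided decoupling of martingales characterizes UMD spaces. One-sided inequalities were studied by Garling \cite{Gar}, Cox and Veraar \cite{CV07,CV11}, and Cox and Geiss \cite{CG}. They hold in $L^1$ and they force finite cotype. The closest predecessor of Theorem~\ref{thm:main} is the transfer theorem of Huang and Sukochev \cite{HS}, in which both the hypothesis and the conclusion are the UMD property. Their theorem covers all semifinite von Neumann algebras, whereas we treat only matrices and ideals of compact operators.

\subsection{Matrix martingale inequalities}

The noncommutative Burkholder-Gundy and Burkholder-Rosenthal inequalities are due to Pisier and Xu \cite{PX} and Junge and Xu \cite{JX}. Randrianantoanina \cite{Ran} proved that martingale transforms are of weak type $(1,1)$ and found the order of their $L^m$-norms. The case $r=1$ of Theorem~\ref{thm:counting} can be derived from these bounds, but it leads to a divergent integral for the trace norm. Distributional inequalities for noncommutative martingales were developed in \cite{JSWZ}. In a different direction, Tropp \cite{Tro26} compares the extreme eigenvalues of a matrix martingale with those of a Gaussian matrix whose variance is fixed in advance.

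Several of our tools have classical sources. Lemmas~\ref{lem:offline} and~\ref{lem:Khintchine} are determinant forms of the lower noncommutative Khintchine inequality, which is due to Lust-Piquard and Pisier \cite{LPP} for the trace norm and was extended below exponent one in \cite{PR,Cad}. We give direct proofs. One is an analytic version of Flanders' argument on matrix spaces of bounded rank \cite{Fla}, and the other uses a four-point identity known from direct sum testing \cite{DG}. The recursion \eqref{eq:recursion} was suggested by operator scaling \cite{Gur} and by log-determinant potentials in online learning \cite{HAK}. The projections in Theorem~\ref{thm:truncation} follow Cuculescu's construction \cite{Cuc}. Our use of Lieb's concavity theorem follows \cite{Tro12,Min}. Lemma~\ref{lem:cotype} combines an example of Garling \cite{Gar} with a factorization argument of Pisier \cite{Pis}. The domination relation in Section~\ref{sec:vectors} is a conditional variant of Lenglart's \cite{Len}, and large jumps are removed as in Davis' decomposition \cite{Dav}.

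\section{Proofs}
\label{sec:Proofs}

We prove Theorem~\ref{thm:truncation} in Section~\ref{sec:truncation} and Theorem~\ref{thm:counting} in Section~\ref{sec:counting}. Section~\ref{sec:vectors} extracts what we need from the decoupling property of $E$, and Section~\ref{sec:main} completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:truncation}}
\label{sec:truncation}

By scaling we may take $\lambda=1$. Fix Hermitian $\X_1,\ldots,\X_n$ and $0<r\le1$, and put
$$\bS=\sum_k\eps_k\X_k,\qquad J=\E\sum_{i:\,s_i(\bS)>1}s_i(\bS)^r.$$
We first describe what can be achieved with hindsight. The matrix $\G$ in the next lemma is large in the directions to be discarded.

\begin{lemma}
\label{lem:offline}
There are $\G\succeq\id$ and $\V\succeq\0$ such that
$$\sum_k\X_k\G^{-1}\X_k\preceq2(\id+\V)\qquad\text{and}\qquad\log\det\G+\log\det(\id+\V)\lesssim_rJ.$$
\end{lemma}

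Its proof uses the following estimate.

\begin{lemma}
\label{lem:Khintchine}
For Hermitian $\W_1,\ldots,\W_n$ and $\W=\sum_k\eps_k\W_k$, there is $\G\succeq\id$ such that
$$\log\det\G+\sum_k\tr(\G^{-1}\W_k\G^{-1}\W_k)\lesssim_r\E\Phi_{r,2}(\W).$$
\end{lemma}

\begin{proof}
Let $z_1,\ldots,z_n$ be independent and uniform in the complex unit disc. Put $\Z=\sum_kz_k\W_k$, $\bL=\id+\Z\Z^*$, $\bR=\id+\Z^*\Z$ and $\phi=\log\det\bL=\log\det\bR$. Since $\id-\Z^*\bL^{-1}\Z=\bR^{-1}$, the Wirtinger derivatives of $\phi$ are
$$\partial_{z_k}\phi=\tr(\bL^{-1}\W_k\Z^*),\qquad\partial_{\bar z_k}\partial_{z_k}\phi=\tr(\bL^{-1}\W_k\bR^{-1}\W_k).$$
For smooth $g$, the integral of $\partial_{\bar z}[(1-|z|^2)g]$ over the disc vanishes. Hence $\E[(1-|z_k|^2)\partial_{\bar z_k}g]=\E[z_kg]$. Taking $g=\partial_{z_k}\phi$ and summing over $k$, we obtain
\begin{equation}
\label{eq:parts}
\E\sum_k(1-|z_k|^2)\tr(\bL^{-1}\W_k\bR^{-1}\W_k)=\E\tr(\bL^{-1}\Z\Z^*)\le\E\phi.
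\end{equation}
Let $z_k'$ have the same argument as $z_k$ and satisfy $|z_k'|^2=1-|z_k|^2$. Since $|z_k|^2$ is uniform on $[0,1]$, the sequence $(z_k')$ has the same law as $(z_k)$. Thus \eqref{eq:parts} also holds for $\Z'=\sum_kz_k'\W_k$, and the weights in the two inequalities add up to one. The matrix
$$\G=\id+\Z\Z^*+\Z^*\Z+\Z'\Z'^*+\Z'^*\Z'$$
dominates $\bL$, $\bR$ and their primed versions. Moreover, $\tr(\A\W_k\B\W_k)$ is increasing in $\A,\B\succeq\0$. Therefore
$$\E\sum_k\tr(\G^{-1}\W_k\G^{-1}\W_k)\le2\E\phi,\qquad\E\log\det\G\le4\E\phi,$$
where the second bound uses \eqref{eq:logdet}. We pick a realization for which the sum of the two quantities is at most $6\E\phi$. As $\phi\lesssim_r\Phi_{r,2}(\Z)$, it remains to compare $\Z$ with $\W$.

The matrix $\Z$ has the law of $\sum_k\eps_kz_k\W_k$. Condition on $(z_k)$ and write $z_k=\sum_{l\ge1}2^{-l}(a_{kl}+\mathrm ib_{kl})$ with $a_{kl},b_{kl}\in\{-1,1\}$. The sum becomes $\sum_l2^{-l}(\A_l+\mathrm i\B_l)$, where each $\A_l$ and each $\B_l$ has the law of $\W$. Since $2\sum_{l\ge1}2^{-l/2}\le5$, \eqref{eq:WeylPhi} gives
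\[\E\Phi_{r,2}(\Z)\le2\sum_{l\ge1}\E\Phi_{r,2}(5\cdot2^{-l/2}\W)\le50\sum_{l\ge1}2^{-lr/2}\,\E\Phi_{r,2}(\W).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offline}]
Let $\F(\eps)$ be obtained from $\bS(\eps)$ by replacing the eigenvalues outside $[-1,1]$ by zero. Consider the Walsh expansion $\F=\sum_{A\subset[n]}\eps_A\F_A$, where $\eps_A=\prod_{k\in A}\eps_k$. Since $\F$ is odd, only sets of odd size occur. Put $\U_k=\F_{\{k\}}$ and $\Y=\sum_{|A|\ge3}\eps_A\F_A$. By orthogonality,
\begin{equation}
\label{eq:Usmall}
\sum_k\U_k^2\preceq\E\F^2\preceq\id.
\end{equation}
We claim that $\Y$ is small. Let $\eps^1,\eps^2$ be independent sign vectors. Obtain $\eps^3,\eps^4$ by exchanging their coordinates on an independent, uniformly random set $I\subset[n]$. Then
$$\DELTA:=\F(\eps^1)+\F(\eps^2)-\F(\eps^3)-\F(\eps^4)=\sum_A(\eps^1_{A\cap I}-\eps^2_{A\cap I})(\eps^1_{A\setminus I}-\eps^2_{A\setminus I})\F_A.$$
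Given $I$, the scalar coefficients are orthogonal. The coefficient of $\F_A$ has second moment $4$ if $A$ meets both $I$ and its complement, which has probability at least $3/4$ when $|A|\ge3$. Hence $\E\|\DELTA\|_F^2\ge3\E\|\Y\|_F^2$.

On the other hand, $\bS(\eps^1)+\bS(\eps^2)=\bS(\eps^3)+\bS(\eps^4)$, so $\DELTA$ is unchanged if $\F$ is replaced by $\F-\bS$. Thus $\rank\DELTA\le\sum_{a=1}^4N(\bS(\eps^a),1)$. Since $\|\DELTA\|\le4$, we get $\E\|\DELTA\|_F^2\le64J$, and so $\E\|\Y\|_F^2\le22J$.

Now put $\W_k=\X_k-\U_k$, so that $\W=\sum_k\eps_k\W_k=(\bS-\F)+\Y$. By \eqref{eq:WeylPhi},
$$\E\Phi_{r,2}(\W)\le4J+4\E\|\Y\|_F^2\lesssim J.$$
Take $\G$ from Lemma~\ref{lem:Khintchine} and set $\V=\sum_k\W_k\G^{-1}\W_k$. The first assertion follows from \eqref{eq:Usmall} and $\X_k\G^{-1}\X_k\preceq2\U_k^2+2\W_k\G^{-1}\W_k$. The second follows from
\[\log\det(\id+\V)\le\log\det(\G+\V)\le\log\det\G+\tr(\G^{-1}\V).\qedhere\]
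\end{proof}

We replace $\G$, which depends on the whole sequence, by the solution of the recursion
\begin{equation}
\label{eq:recursion}
\bH_0=\id,\qquad\bH_k=\bH_{k-1}+\X_k\bH_{k-1}^{-1}\X_k.
\end{equation}
The next lemma is the key step. It shows that the recursion has few large eigenvalues as soon as a good $\G$ exists.

\begin{lemma}
\label{lem:online}
We have $\sum_i\log_+(s_i(\bH_n)/3)\lesssim_rJ$, where $\log_+=\max\{\log,0\}$.
\end{lemma}

\begin{proof}
Take $\G,\V$ from Lemma~\ref{lem:offline} and put $\B=\G-\id$. Split $\bH_k-\bH_{k-1}=\bR_k+\Q_k$, where
$$\bR_k=\X_k(\bH_{k-1}+\B)^{-1}\X_k\preceq\X_k\G^{-1}\X_k.$$
Both $\bR_k$ and $\Q_k$ are positive semidefinite. Let $\A_k=3(\id+\V)+\Q_1+\cdots+\Q_k$. By Lemma~\ref{lem:offline}, $\bH_{k-1}+\bR_k\preceq\A_{k-1}$ and $\bH_n\preceq\A_n$. Sylvester's determinant identity gives
$$\frac{\det(\bH_{k-1}+\bR_k)}{\det\bH_{k-1}}=\det\big(\id+(\bH_{k-1}+\B)^{-1}\X_k\bH_{k-1}^{-1}\X_k\big)=\frac{\det(\bH_k+\B)}{\det(\bH_{k-1}+\B)}.$$
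Define $\Psi_k=\log\det(\bH_k+\B)-\log\det\bH_k\ge0$. By \eqref{eq:logdet} and the last display,
$$\log\frac{\det\A_k}{\det\A_{k-1}}\le\log\frac{\det\bH_k}{\det(\bH_{k-1}+\bR_k)}=\Psi_{k-1}-\Psi_k.$$
Summing over $k$ yields $\log\det(\A_n/3)\le\log\det(\id+\V)+\log\det\G\lesssim_rJ$. This proves the claim, because $\A_n$ dominates both $3\id$ and $\bH_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:truncation}]
Extend $\bH_k$ to a piecewise linear path $(\bH_t)_{0\le t\le n}$. We define a decreasing, right-continuous path of projections with $\bP_0=\id$. The projection stays constant while the compression of $\bH_t$ to its range has all eigenvalues below $6$. When the largest eigenvalue reaches $6$, its eigenspace is removed from the range. This happens at most $p$ times. Set
$$\widehat\X_k=\int_{k-1}^k\bP_t\X_k\bP_t\,dt.$$
Both $\bP_k$ and $\widehat\X_k$ are Borel functions of $\X_1,\ldots,\X_k$. The paths $\bH_t$ and $\bP_t$ do not change when $\X_k$ changes sign, so (i) holds.

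For the other two properties, consider
$$\K_t=\bP_t\bH_t\bP_t+6(\id-\bP_t).$$
We have $\K_0=\id$ and $\id\preceq\K_t\preceq6\id$. The path $\K_t$ is continuous, because only eigenspaces with eigenvalue exactly $6$ are removed. Outside a finite set of times, its derivative is $\bP_t\dot\bH_t\bP_t$.

From $\|\bP_{k-1}\bH_{k-1}^{1/2}\|^2\le6$ we get $\bP_t\preceq\bP_{k-1}\preceq6\bH_{k-1}^{-1}$ for $t\ge k-1$. By operator convexity of the square,
$$\widehat\X_k^2\preceq\int_{k-1}^k\bP_t\X_k\bP_t\X_k\bP_t\,dt\preceq6\int_{k-1}^k\bP_t\dot\bH_t\bP_t\,dt=6(\K_k-\K_{k-1}).$$
Summing over $k$ proves (ii).

The matrix $\bH_t^{1/2}\bP_t\K_t^{-1}\bP_t\bH_t^{1/2}$ is an orthogonal projection, so $\bP_t\K_t^{-1}\bP_t\preceq\bH_t^{-1}$. Since $\dot\bH_t\succeq\0$,
$$\frac{d}{dt}\log\det\K_t=\tr(\bP_t\K_t^{-1}\bP_t\dot\bH_t)\le\frac{d}{dt}\log\det\bH_t.$$
Let $d=\rank(\id-\bP_n)$, and let $\bH'$ and $\bH''$ be the compressions of $\bH_n$ to the range and the kernel of $\bP_n$. The last display and Fischer's inequality give
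$$6^d\det\bH'=\det\K_n\le\det\bH_n\le\det\bH'\det\bH''.$$
By interlacing, $6^d\le\prod_{i\le d}s_i(\bH_n)$. Hence $d\log2\le\sum_i\log_+(s_i(\bH_n)/3)$, and (iii) follows from Lemma~\ref{lem:online}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counting}}
\label{sec:counting}

We prove a version that is stable under stopping, since it will be needed again. Call two adapted sequences $(\XI_k)$ and $(\THETA_k)$ a \emph{symmetric pair} if, given $\cF_{k-1}$, the matrices $\XI_k$ and $\THETA_k$ are independent and have the same law, and this law is invariant under $\A\mapsto-\A$.

\begin{lemma}
\label{lem:pair}
Let $(\XI_k),(\THETA_k)$ be a symmetric pair, and put $\M=\sum_k\XI_k$ and $\bS=\sum_k\eps_k\THETA_k$. For $0<r\le1$, $m\ge2$ and $\lambda>0$,
$$\E N(\M,100m\lambda)\lesssim_r\E\Phi_{r,m}(\bS/\lambda).$$
\end{lemma}

We start with the case of a bounded square function.

\begin{lemma}
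\label{lem:Lieb}
Let $(\Y_k),(\Z_k)$ be a symmetric pair of Hermitian matrices such that $\V=\sum_k\Z_k^2\preceq\id$ almost surely. For $t\ge3$,
$$\E N\Big(\sum_k\Y_k,t\Big)\le4e^{1-t}\,\E\tr\V.$$
\end{lemma}

\begin{proof}
We have $\|\Z_k\|\le1$, and hence $\|\Y_k\|\le1$, almost surely. Put $\Q_k=\E_{k-1}\Y_k^2=\E_{k-1}\Z_k^2$. For $|x|\le1$ we have $\cosh x\le1+\frac35x^2$ and $e^{-x^2}\le1-\frac35x^2$. Using symmetry and $\log\A\preceq\A-\id$, we find
$$\log\E_{k-1}e^{\Y_k}\preceq\tfrac35\Q_k,\qquad\log\E_{k-1}e^{-\Z_k^2}\preceq-\tfrac35\Q_k.$$
Lieb's concavity theorem implies $\E\tr\exp(\A+\X)\le\tr\exp(\A+\log\E e^{\X})$ for a fixed Hermitian $\A$ and a bounded random Hermitian $\X$ \cite[Corollary 3.3]{Tro12}. Apply this conditionally to $\Y_k$ and then to $-\Z_k^2$, which is allowed by conditional independence. It follows that $\tr\exp\big(\sum_{l\le k}(\Y_l-\Z_l^2)\big)$ is a supermartingale.

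Thus $\W=\sum_k\Y_k-\V$ satisfies $\E\tr e^{\W}\le p$, and therefore
$$\E\tr(e^{\W}-\id-\W)\le\E\tr\V.$$
The function $e^x-1-x$ is nonnegative, and it is at least $e^x/2$ for $x\ge2$. Since $\V\preceq\id$, the number of eigenvalues of $\sum_k\Y_k$ above $t$ is at most the number of eigenvalues of $\W$ above $t-1$. Its expectation is therefore at most $2e^{1-t}\E\tr\V$. The same argument applies to $(-\Y_k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We may take $\lambda=1$. We may also assume that all matrices are Hermitian, since the dilation $\A\mapsto\big(\begin{smallmatrix}\0&\A\\\A^*&\0\end{smallmatrix}\big)$ doubles both sides.

For $\ell\ge0$, use the rule of Theorem~\ref{thm:truncation} at level $2^{-\ell}$. Let $(\widehat\THETA_k^\ell,\bP_k^\ell)$ be its output for the input $\THETA_1,\ldots,\THETA_k$. Let $(\widehat\XI_k^\ell,\Q_k^\ell)$ be its output for the input $\THETA_1,\ldots,\THETA_{k-1},\XI_k$. These two outputs are independent and identically distributed given $\cF_{k-1}$. Put $\M^\ell=\sum_k\widehat\XI_k^\ell$. By (ii), $\|\widehat\XI_k^\ell\|\le6\cdot2^{-\ell}$, so $\M^\ell\to\0$ and
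\begin{equation}
\label{eq:split}
\M=(\M-\M^0)+\sum_{\ell\ge0}(\M^\ell-\M^{\ell+1}).
\end{equation}
By (iii),
$$\E\rank(\id-\bP_n^\ell)\lesssim_rJ_\ell:=\E\sum_{i:\,2^\ell s_i(\bS)>1}(2^\ell s_i(\bS))^r,$$
and $J_\ell$ increases with $\ell$.

The first term in \eqref{eq:split} has small rank. Indeed, let $\mathcal U$ be the intersection of the range of $\bP_n^0$ with the kernels of all $\bP_{k-1}^0-\Q_k^0$. Then $\mathcal U$ lies in the range of every $\Q_k^0$. By (i), the compression of $\M-\M^0$ to $\mathcal U$ vanishes, so $\rank(\M-\M^0)\le2\operatorname{codim}\mathcal U$. Since $\bP_{k-1}^0-\Q_k^0$ has the same law as $\bP_{k-1}^0-\bP_k^0$, we obtain
\begin{equation}
\label{eq:rank}
\E\rank(\M-\M^0)\le4\E\rank(\id-\bP_n^0)\lesssim_rJ_0.
\end{equation}

For the other terms, fix $\ell$ and put
$$\Y_k=\frac{2^\ell}{9}(\widehat\XI_k^\ell-\widehat\XI_k^{\ell+1}),\qquad\Z_k=\frac{2^\ell}{9}(\widehat\THETA_k^\ell-\widehat\THETA_k^{\ell+1}).$$
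This is a symmetric pair, because the rule is odd. By (ii) and the triangle inequality for the norm $\|\sum_k\Z_k^2\|^{1/2}$, we have $\V=\sum_k\Z_k^2\preceq\id$. Let $\bP$ project onto the intersection of the ranges of $\bP_n^\ell$ and $\bP_n^{\ell+1}$. By (i), $\bP\Z_k\bP=\0$, whence
$$\tr\V=\sum_k\|\Z_k\|_F^2\le2\sum_k\|(\id-\bP)\Z_k\|_F^2=2\tr((\id-\bP)\V)\le2\rank(\id-\bP).$$
Lemma~\ref{lem:Lieb} with $t_\ell=3+2m(\ell+1)$ now gives
\begin{equation}
\label{eq:piece}
\E N(\M^\ell-\M^{\ell+1},9\cdot2^{-\ell}t_\ell)\lesssim_re^{-2m(\ell+1)}J_{\ell+1}.
\end{equation}

We have $\sum_\ell9\cdot2^{-\ell}t_\ell=54+72m\le100m$. Combining \eqref{eq:Weyl} with \eqref{eq:split}--\eqref{eq:piece} yields
$$\E N(\M,100m)\lesssim_r\sum_{\ell\ge0}e^{-2m\ell}J_\ell.$$
If $2^\ell s>1$, then $(2^\ell s)^r\le2^{m\ell}\min\{s^r,s^m\}$. Thus $J_\ell\le2^{m\ell}\E\Phi_{r,m}(\bS)$, and summing the geometric series completes the proof.
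\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counting}]
Let $(\THETA_k)$, $(\THETA_k')$ and $(\THETA_k'')$ be decoupled tangent sequences of $(\XI_k)$ that are independent given $\cG$, with sums $\tM,\tM',\tM''$. Then $(\XI_k-\THETA_k)$ and $(\THETA_k'-\THETA_k'')$ form a symmetric pair in the joint filtration. Moreover, $\sum_k\eps_k(\THETA_k'-\THETA_k'')$ has the law of $\tM'-\tM''$. By Lemma~\ref{lem:pair} and \eqref{eq:WeylPhi},
$$\E N(\M-\tM,200m\lambda)\lesssim_r\E\Phi_{r,m}\Big(\frac{\tM'-\tM''}{2\lambda}\Big)\le2\E\Phi_{r,m}(\tM/\lambda).$$
Since $N(\tM,\lambda)\le\Phi_{r,m}(\tM/\lambda)$, the result follows from \eqref{eq:Weyl}.
\end{proof}

The following observation converts counting inequalities into moment bounds.

\begin{lemma}
\label{lem:integrate}
Suppose that $\E N(\A,Kt)\le C\,\E\Phi_{r,m}(\B/t)$ for all $t>0$. If $2r\le u\le m/2$, then for all $j\in[p]$ and $\lambda>0$,
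$$\E\sum_{i\le j}s_i(\A)^u\le(K\lambda)^u\big(j+3C\,\E\Phi_{u,m}(\B/\lambda)\big).$$
\end{lemma}

\begin{proof}
We have
$$\sum_{i\le j}s_i(\A)^u=K^u\int_0^\infty\min\{j,N(\A,Kt)\}\,ut^{u-1}dt\le K^u\Big(j\lambda^u+\int_\lambda^\infty N(\A,Kt)\,ut^{u-1}dt\Big).$$
The integral $\int_\lambda^\infty\min\{(s/t)^r,(s/t)^m\}ut^{u-1}dt$ equals $\frac{u}{m-u}\lambda^u(s/\lambda)^m$ if $s\le\lambda$. It is always at most $(\frac{u}{u-r}+\frac{u}{m-u})s^u\le3s^u$. Taking expectations gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
We combine Theorem~\ref{thm:counting} with Lemma~\ref{lem:integrate}. For the first claim, take $r=\min\{u,1\}/2$, $m=\max\{2,2u\}$ and $j=p$, and let $\lambda\to0$. For the second, put $L=(\E\|\tM\|_{(j)}^m)^{1/m}$ and take $r=1/2$, $u=1$ and any $\lambda>eL/j$. Since $s_i(\tM)\le\|\tM\|_{(j)}/j$ for $i>j$,
$$\E\Phi_{1,m}(\tM/\lambda)\le L/\lambda+pe^{-m}\le2j.$$
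Hence $\E\|\M\|_{(j)}\lesssim m\lambda j$, and we let $\lambda$ decrease to $eL/j$.
\end{proof}

\subsection{Consequences of decoupling for vectors}
\label{sec:vectors}

From now on, fix a symmetric norm $\|\cdot\|_E$ on $\R^p$ and put
$$D=D(E)\ge1,\qquad h=\lceil36D^2\rceil.$$
We first quantify the fact that $E$ is far from $\ell^\infty$.

\begin{lemma}
\label{lem:cotype}
The following statements hold.
\begin{enumerate}
\item[(i)] If $v_1,\ldots,v_d\in\R^p$ have disjoint supports, then $\min_i\|v_i\|_E\le2d^{-1/h}\|\sum_iv_i\|_E$.
\item[(ii)] Let $a\in\R_+^p$, and let $Z$ be a random vector in $\R_+^p$ with $\Prob(Z_i>t)\le2e^{-t}$ for all $i$ and $t>0$. Then $\E\|aZ\|_E\le8h\|a\|_E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider first $2^h$ disjointly supported vectors $v_\sigma$ of norm at least one, indexed by $\sigma\in\{-1,1\}^h$. Define
$$\xi_k=\eps_k\sum_{\sigma:\ \sigma_l=\eps_l\text{ for all }l<k}\sigma_kv_\sigma,\qquad k\in[h].$$
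The coefficient of $v_\eps$ in $\sum_k\xi_k$ is $h$. A decoupled tangent sequence is obtained by replacing the leading factor $\eps_k$ by an independent sign $\eps_k'$. In its sum, every coefficient has modulus at most $1+\max_l|\sum_{k\le l}\eps_k\eps_k'|$. By Doob's inequality, this has expectation at most $3\sqrt h$. Hence $h\le3D\sqrt h\,\|\sum_\sigma v_\sigma\|_E$, so that $\|\sum_\sigma v_\sigma\|_E\ge2$.

By repeated grouping, a sum of $2^{hl}$ disjointly supported vectors has norm at least $2^l$ times the smallest of their norms. Taking $l=\lfloor h^{-1}\log_2d\rfloor$ proves (i).

(ii) Let $u=2h$ and choose a partition $(A_l)$ of $[p]$ that maximizes $\sum_l\|a\1_{A_l}\|_E^u$. By (i), the $l$-th largest of these norms is at most $2l^{-1/h}\|a\|_E$. The maximum is therefore at most $2(2\|a\|_E)^u$. Choose $y_l\ge0$, supported on $A_l$ and of dual norm at most one, with $\langle y_l,a\rangle=\|a\1_{A_l}\|_E$. Define a measure on $[p]$ by
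$$\mu(B)=\sum_l\|a\1_{A_l}\|_E^{u-1}\langle y_l,a\1_B\rangle.$$
Its total mass is at most $2(2\|a\|_E)^u$. Comparing $(A_l)$ with the partition formed by $B$ and the sets $A_l\setminus B$, we get
$$\|a\1_B\|_E^u\le\sum_l\big(\|a\1_{A_l}\|_E^u-\|a\1_{A_l\setminus B}\|_E^u\big)\le u\,\mu(B).$$
For $B=\{i:Z_i>t\}$, Jensen's inequality yields
$$\E\|a\1_B\|_E\le2(4ue^{-t})^{1/u}\|a\|_E\le4e^{-t/u}\|a\|_E.$$
Integrating over $t$ proves (ii).
\end{proof}

Let $(A_k)_{k=0}^n$ be a real, adapted, nondecreasing process with $A_0=0$, and write $dA_k=A_k-A_{k-1}$. Let $(T_k)_{k=1}^n$ be nonnegative, predictable and nondecreasing. We say that $A$ is \emph{dominated} by $T$, and write $A\ll T$, if
\begin{equation}
\label{eq:dominated}
\E_k\sum_{l\ge k}dA_l\,\1\{T_l\le\lambda\}\le\lambda\qquad\text{for all }k\in[n]\text{ and }\lambda>0.
\end{equation}
For processes in $\R^p$, we require this in each coordinate. Condition \eqref{eq:dominated} implies $dA_k\le T_k$. It extends to $\cF_k$-measurable $\lambda$ by approximation from above.

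We will twice use the following fact. If $a_l\ge0$ is adapted, $\mu$ is $\cF_k$-measurable, and $\E_l\sum_{i\ge l}a_i\le\mu$ for all $l\ge k$, then
\begin{equation}
\label{eq:energy}
\E_k\Big(\sum_{l\ge k}a_l\Big)^2\le2\E_k\sum_{l\ge k}a_l\,\E_l\sum_{i\ge l}a_i\le2\mu^2.
\end{equation}
The main lemma of this section says that domination in each coordinate implies domination in norm.

\begin{lemma}
\label{lem:domination}
There is a number $\Gamma$ with $1\le\Gamma\lesssim D^4$ such that $\E\|A_n\|_E\le\Gamma\,\E\|T_n\|_E$ for all processes in $\R^p$ with $A\ll T$.
\end{lemma}

\begin{proof}
Fix $n$ and let $\gamma$ be the best constant for processes of length $n$. It is finite because $A_n\le nT_n$. We will bound $\gamma$ in terms of itself. Let $A\ll T$ with $\E\|T_n\|_E<\infty$. In each coordinate, define for $\ell\in\mathbb Z$
$$\alpha_k^\ell=2^{-\ell}dA_k\,\1\{2^{\ell-1}<T_k\le2^\ell\},\qquad\pi_k^\ell=\E_k\sum_{l>k}\alpha_l^\ell,\qquad\eta_k^\ell=\alpha_k^\ell+\pi_k^\ell-\pi_{k-1}^\ell.$$
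By \eqref{eq:dominated}, $0\le\alpha_k^\ell+\pi_k^\ell\le1$. Thus $(\eta_k^\ell)_k$ is a martingale difference sequence bounded by one. Put $v_k^\ell=\E_{k-1}(\eta_k^\ell)^2$. Since $\sum_{l>k}\eta_l^\ell=\sum_{l>k}\alpha_l^\ell-\pi_k^\ell$, \eqref{eq:energy} gives
\begin{equation}
\label{eq:variance}
\E_k\sum_{l\ge k}v_l^\ell\le1+\E_k\Big(\sum_{l>k}\alpha_l^\ell\Big)^2\le3.
\end{equation}
The indicators $\chi_k^\ell=\1\{T_k>2^{\ell-1}\}$ are predictable, increase with $k$, and satisfy $\sum_\ell2^\ell\chi_k^\ell\le4T_k$. Define
$$\xi_k=\sum_\ell2^\ell\chi_k^\ell\eta_k^\ell,\qquad B_k=\sum_{l\le k}\sum_\ell2^\ell\chi_l^\ell v_l^\ell.$$
Then $(\xi_k)$ is a martingale difference sequence with $|\xi_k|\le4T_k$. By Cauchy-Schwarz, $\E_{k-1}\xi_k^2\le4T_k\,dB_k$. By \eqref{eq:variance}, $B/12\ll T$. Finally, $A_n=\sum_{k,\ell}2^\ell\chi_k^\ell\alpha_k^\ell$, and $\sum_k\chi_k^\ell(\pi_{k-1}^\ell-\pi_k^\ell)\le\chi_n^\ell$ by telescoping. Hence
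\begin{equation}
\label{eq:Abound}
A_n\le\sum_k\xi_k+4T_n.
\end{equation}

Let $g$ be the sum of the decoupled tangent sequence of the vectors $\xi_k$. Given $\cG$, its $i$-th coordinate is a sum of independent centered variables, bounded by $4T_{n,i}$ and of total variance at most $4T_{n,i}B_{n,i}$. By Bernstein's inequality, with conditional probability at least $1-2e^{-t}$,
$$|g_i|\le\sqrt{8T_{n,i}B_{n,i}t}+4T_{n,i}t\le\delta B_{n,i}+\frac{6}{\delta}T_{n,i}t,\qquad\text{where }\delta=\frac{1}{24D}.$$
Thus $|g|\le\delta B_n+6\delta^{-1}T_nZ$ for a vector $Z$ that satisfies the hypothesis of Lemma~\ref{lem:cotype}(ii) conditionally on $\cG$. That lemma and the relation $B/12\ll T$ give
$$\E\|g\|_E\le\Big(12\delta\gamma+\frac{48h}{\delta}\Big)\E\|T_n\|_E.$$
By \eqref{eq:Abound} and decoupling in $E$, we conclude that $\gamma\le4+\gamma/2+48Dh/\delta$. Therefore $\gamma\lesssim D^2h\lesssim D^4$, uniformly in $n$.
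\end{proof}

We need two consequences, one for squares and one for entry-wise maxima.

\begin{lemma}
\label{lem:consequences}
The following statements hold.
\begin{enumerate}
\item[(i)] If $A\ll T$, then $\E\|A_n^2\|_E\le24\Gamma^2\,\E\|T_n^2\|_E$.
\item[(ii)] Let $(a_k)$ be an integrable adapted sequence in $\R_+^p$ with decoupled tangent sequence $(b_k)$. Then $\E\|\max_ka_k\|_E\le3D\Gamma\,\E\|\max_kb_k\|_E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $T_k'=T_k(A_{k-1}+T_k)$, which is predictable and nondecreasing. Fix a coordinate, an index $k$ and $\lambda>0$, and let $\Delta=\sum_{l\ge k}dA_l\1\{T_l'\le\lambda\}$. If $l\ge k$ and $T_l'\le\lambda$, then $T_l\le\mu:=\min\{\sqrt\lambda,\lambda/A_{k-1}\}$. By \eqref{eq:dominated} and \eqref{eq:energy}, $\E_k\Delta\le\mu$ and $\E_k\Delta^2\le2\mu^2$. Hence
$$\E_k\sum_{l\ge k}(A_l^2-A_{l-1}^2)\1\{T_l'\le\lambda\}=\E_k(2A_{k-1}\Delta+\Delta^2)\le4\lambda.$$
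So $A^2/4\ll T'$, and Lemma~\ref{lem:domination} gives
$$\E\|A_n^2\|_E\le4\Gamma\,\E\|T_nA_n+T_n^2\|_E\le\tfrac12\E\|A_n^2\|_E+12\Gamma^2\,\E\|T_n^2\|_E.$$
We may assume $\E\|T_n^2\|_E<\infty$. Then the left-hand side is finite because $A_n\le nT_n$, and rearranging proves (i).

(ii) Write $a_k^*=\max_{l\le k}a_l$ and $b_k^*=\max_{l\le k}b_l$, with $a_0^*=b_0^*=0$. Since $a_n^*=\sum_k(a_k-a_{k-1}^*)_+$, decoupling gives
$$\E\|a_n^*\|_E\le D\,\E\Big\|\sum_k(b_k-a_{k-1}^*)_+\Big\|_E\le D\,\E\|b_n^*+A_n\|_E,$$
where $dA_k=(\min\{b_k,b_{k-1}^*\}-a_{k-1}^*)_+$. Work in the joint filtration and in one coordinate. If $b_{l-1}^*\le\lambda$, then $dA_l\le(\min\{b_l,\lambda\}-a_{l-1}^*)_+\le\lambda$. Since $a_l$ and $b_l$ have the same conditional law,
$$\E_k\sum_{l\ge k}dA_l\1\{b_{l-1}^*\le\lambda\}\le\lambda+\E_k\sum_{l>k}(\min\{a_l,\lambda\}-a_{l-1}^*)_+\le2\lambda,$$
where the last sum telescopes. Thus $A/2\ll(b_{k-1}^*)_k$, and Lemma~\ref{lem:domination} completes the proof.
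\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

A single singular value is not subadditive, so we work with the averages
$$\nu_j(\A)=\frac1j\sum_{i\le j}s_i(\A)^{1/2},\qquad j\in[p].$$
They decrease with $j$ and satisfy $s_j(\A)\le\nu_j(\A)^2$ and $\nu_j(t\A)=|t|^{1/2}\nu_j(\A)$. The function $\sum_is_i(\cdot)^{1/2}$ is subadditive by Rotfel'd's inequality \cite{Rot}. Applying it to $\bP\A+\bP\B$, where $\bP$ projects onto $j$ leading left singular vectors of $\A+\B$, shows that $\nu_j$ is subadditive. In particular,
\begin{equation}
\label{eq:midpoint}
\E\nu_j\Big(\frac{\A+\B}{2}\Big)\le\sqrt2\,\E\nu_j(\A)\qquad\text{if $\A$ and $\B$ have the same law.}
\end{equation}
Subadditivity also gives the usual John-Nirenberg estimate.

\begin{lemma}
\label{lem:JN}
Let $(\Y_k)_{k=0}^n$ be adapted with $\Y_0=\0$, and let $a>0$. Suppose that $\nu_j(\Y_k-\Y_{k-1})\le a$ for $k\in[n]$, and that $\E_k\nu_j(\Y_\sigma-\Y_k)\le a$ for all $k\ge0$ and all stopping times $k\le\sigma\le n$. Then, for all integers $d\ge0$,
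$$\Prob\big(\max_k\nu_j(\Y_k)>3ad\ \big|\ \cF_0\big)\le2^{-d}.$$
\end{lemma}

\begin{proof}
Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first $k>\sigma_i$ with $\nu_j(\Y_k-\Y_{\sigma_i})>2a$, or $\infty$ if there is none. By Markov's inequality, $\Prob(\sigma_{i+1}<\infty|\cF_{\sigma_i})\le1/2$ on $\{\sigma_i<\infty\}$. For $k\le n$ between $\sigma_i$ and $\sigma_{i+1}$, endpoints included, we have $\nu_j(\Y_k-\Y_{\sigma_i})\le3a$. Hence $\max_k\nu_j(\Y_k)\le3ad$ on $\{\sigma_d=\infty\}$.
\end{proof}

Set $m=4h$. For a finite deterministic sequence $x=(\X_1,\ldots,\X_n)$, put $\bS=\sum_k\eps_k\X_k$ and
$$\beta_j(x)=\max_{j\le i\le p}\,(i/j)^{1/m}\,\E_\eps\nu_i(\bS),\qquad\beta(x)=(\beta_j(x))_{j\in[p]}.$$
A single matrix is viewed as a sequence of length one, so that $\nu_j(\A)\le\beta_j(\A)=\beta_j(-\A)$. The next lemma shows that $\beta$ controls the right-hand side of Lemma~\ref{lem:pair}, and that it is in turn controlled by the norm of $S_E$.

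\begin{lemma}
\label{lem:gauge}
There is an absolute constant $c_0\ge1$ such that the following holds.
\begin{enumerate}
\item[(i)] $\beta_j$ is subadditive under concatenation. Deleting terms of $x$ increases it by a factor of at most $\sqrt2$.
\item[(ii)] If $\Lambda>0$ and $\sqrt\Lambda\ge c_0m\beta_j(x)$, then $\E\Phi_{1/2,m}(\bS/\Lambda)\le2j$.
\item[(iii)] $\|\beta(x)^2\|_E\lesssim h\,\E\|\bS\|_{S_E}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim follows from the subadditivity of $\nu_i$. For the second, reverse the signs of the deleted terms and use \eqref{eq:midpoint}.

(ii) We apply Lemma~\ref{lem:JN} to the partial sums $\bS_k$ of $\bS$, with $a=\sqrt2\,\E\nu_i(\bS)$; the case $a=0$ is trivial. As in (i), $\nu_i(\X_k)\le a$. Next, freeze the first $k$ signs in the definition of a stopping time $\sigma\ge k$. Then $\bS_\sigma-\bS_k$ is the average of two copies of $\bS$, whose signs agree on $(k,\sigma]$ and are opposite elsewhere. So \eqref{eq:midpoint} gives the second hypothesis. Integrating the tail bound yields
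$$(\E\nu_i(\bS)^{2m})^{1/(2m)}\le c_0m\,\E\nu_i(\bS).$$
For $i>j$ it follows that $\E(s_i(\bS)/\Lambda)^m\le(j/i)^2$. Consequently,
$$\E\Phi_{1/2,m}(\bS/\Lambda)\le\frac{j\,\E\nu_j(\bS)}{\sqrt\Lambda}+\sum_{i>j}\frac{j^2}{i^2}\le2j.$$

(iii) For $s=s(\A)$, Cauchy-Schwarz gives
$$\nu_j(\A)^2=\Big(\int_0^1s_{\lceil tj\rceil}^{1/2}\,dt\Big)^2\le2\int_0^1t^{1/2}s_{\lceil tj\rceil}\,dt.$$
The map $j\mapsto\lceil tj\rceil$ takes each value at most $2/t$ times, so $\|(s_{\lceil tj\rceil})_j\|_E\le2\|s\|_E/t$. Hence $\|(\nu_j(\A)^2)_j\|_E\le8\|\A\|_{S_E}$. By Jensen's inequality, the decreasing vector $\rho_j=(\E\nu_j(\bS))^2$ satisfies $\|\rho\|_E\le8\E\|\bS\|_{S_E}$.

Put $\rho_i=0$ for $i>p$. Split $\rho$ into $d$ parts according to the residue of the index modulo $d$. Each part dominates a permutation of $(\rho_{dj})_j$. Lemma~\ref{lem:cotype}(i) therefore gives $\|(\rho_{dj})_j\|_E\le2d^{-1/h}\|\rho\|_E$. Since $\beta_j(x)^2\le\sum_{\ell\ge0}2^{2(\ell+1)/m}\rho_{2^\ell j}$ and $m=4h$,
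\[\|\beta(x)^2\|_E\lesssim\sum_{\ell\ge0}2^{-\ell/(2h)}\|\rho\|_E\lesssim h\|\rho\|_E.\qedhere\]
\end{proof}

We can now assemble the proof of the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound holds because $E$ embeds isometrically into $S_E$ as the real diagonal matrices.

For the upper bound, it suffices to treat integrable sequences whose conditional laws are symmetric. Indeed, in the notation of the proof of Theorem~\ref{thm:counting}, the sequence $(\XI_k-\THETA_k)$ is of this kind, and $(\THETA_k'-\THETA_k'')$ is a decoupled tangent sequence of it. A constant $K$ in the symmetric case thus gives the constant $2K+1$ in general.

Assume therefore that $(\XI_k)$ has symmetric conditional laws. Together with its decoupled tangent sequence $(\THETA_k)$, it forms a symmetric pair in the joint filtration. Define an adapted, nondecreasing process in $\R_+^p$ by $U_0=0$ and
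$$U_k=\max_{l\le k}\max\{\beta(\THETA_1,\ldots,\THETA_l),\,\beta(\XI_l)\}.$$

\emph{Step 1: the norm of $U_n^2$.} Put $b=\beta(\THETA_1,\ldots,\THETA_n)^2$. By Lemma~\ref{lem:gauge}(i),
$$U_n^2\le2b+\max_k\beta(\XI_k)^2\qquad\text{and}\qquad\max_k\beta(\THETA_k)^2\le2b.$$
We apply Lemma~\ref{lem:consequences}(ii) to $a_k=\beta(\XI_k)^2$, and then Lemma~\ref{lem:gauge}(iii). Since $\sum_k\eps_k\THETA_k$ has the law of $\tM$, this gives
\begin{equation}
\label{eq:Ubound}
\E\|U_n^2\|_E\lesssim D\Gamma\,\E\|b\|_E\lesssim D\Gamma h\,\E\|\tM\|_{S_E}.
\end{equation}

\emph{Step 2: large jumps.} Fix $j\in[p]$ and set
$$\XI_k^\circ=\XI_k\1\{\beta_j(\XI_k)\le2U_{k-1,j}\},\qquad\THETA_k^\circ=\THETA_k\1\{\beta_j(\THETA_k)\le2U_{k-1,j}\}.$$
This is again a symmetric pair. If $\XI_k^\circ\ne\XI_k$, then $\nu_j(\XI_k)\le U_{k,j}\le2(U_{k,j}-U_{k-1,j})$. By subadditivity,
\begin{equation}
\label{eq:pointwise}
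s_j(\M)^{1/2}\le\nu_j(\M)\le A_{n,j}+2U_{n,j},\qquad\text{where }A_{k,j}=\max_{0\le l\le k}\nu_j(\XI_1^\circ+\cdots+\XI_l^\circ).
\end{equation}

\emph{Step 3: domination.} We claim that, for an absolute constant $c_1$,
\begin{equation}
\label{eq:claim}
\frac{A}{c_1m^{3/2}}\ll(U_{k-1})_{k=1}^n.
\end{equation}
Fix $j$ and $\lambda>0$, and let $\tau$ be the largest $l\in[n]$ with $U_{l-1,j}\le\lambda$. The events $\{l\le\tau\}=\{U_{l-1,j}\le\lambda\}$ are predictable. Put $\Y_k=\sum_{l\le k}\XI_l^\circ\1\{l\le\tau\}$. The increments of $\Y$ satisfy $\nu_j(\Y_k-\Y_{k-1})\le2\lambda$.

Let $k\le\sigma\le n$ be a stopping time, and consider
$$\big(\XI_l^\circ\1\{l\le\min(\sigma,\tau)\}\big)_{l>k}\qquad\text{and}\qquad x=\big(\THETA_l^\circ\1\{l\le\min(\sigma,\tau)\}\big)_{l>k}.$$
These sequences form a symmetric pair, also after conditioning on any event in $\cF_k$ of positive probability. The nonzero terms of $x$ with index below $\tau$ are a subsequence of $\THETA_1,\ldots,\THETA_{\tau-1}$. The term with index $\tau$ is $\THETA_\tau^\circ$ or zero, and all later terms vanish. By Lemma~\ref{lem:gauge}(i), at every sample point
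$$\beta_j(x)\le\sqrt2\,U_{\tau-1,j}+2U_{\tau-1,j}\le4\lambda.$$
Thus Lemma~\ref{lem:gauge}(ii) applies to $x$ with $\sqrt\Lambda=4c_0m\lambda$. We now use Lemma~\ref{lem:pair} with $r=1/4$, followed by Lemma~\ref{lem:integrate} with $u=1/2$ and threshold $\Lambda$. Since the conditioning event in $\cF_k$ is arbitrary, we obtain
$$\E_k\nu_j(\Y_\sigma-\Y_k)\lesssim\sqrt{m\Lambda}\lesssim m^{3/2}\lambda.$$
Lemma~\ref{lem:JN}, applied from time $k$ onwards, gives $\E_k\max_{l\ge k}\nu_j(\Y_l-\Y_k)\lesssim m^{3/2}\lambda$. Finally, by subadditivity,
$$\sum_{l\ge k}dA_{l,j}\,\1\{l\le\tau\}\le\max_{l\ge k}\nu_j(\Y_l-\Y_{k-1})\le2\lambda+\max_{l\ge k}\nu_j(\Y_l-\Y_k).$$
Taking conditional expectations proves \eqref{eq:claim}.

\emph{Step 4: conclusion.} By \eqref{eq:pointwise}, $s(\M)\le2A_n^2+8U_n^2$. Lemma~\ref{lem:consequences}(i), together with \eqref{eq:claim} and \eqref{eq:Ubound}, yields
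$$\E\|\M\|_{S_E}\lesssim m^3\Gamma^2\,\E\|U_n^2\|_E\lesssim m^3hD\Gamma^3\,\E\|\tM\|_{S_E}.$$
Since $m,h\lesssim D^2$ and $\Gamma\lesssim D^4$, the constant is at most a multiple of $D^{21}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ideals}]
One direction follows again from the diagonal embedding. Conversely, suppose that $D(E)<\infty$. The span of the first $p$ unit vectors of $E$ has decoupling constant at most $D(E)$. Compression to the upper left $p\times p$ corner is a contraction on $S_E$ and maps decoupled tangent sequences to decoupled tangent sequences. Finite-rank operators are dense in $S_E$, so these compressions converge strongly to the identity. Applying Theorem~\ref{thm:main} to the compressed sequences and using dominated convergence gives $D(S_E)\lesssim D(E)^{21}$.
\end{proof}

\end{document}
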